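\documentclass[onecolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\one}{\mathbf 1}
\newcommand{\PX}{\mathsf X}
\newcommand{\PZ}{\mathsf Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Quantum Mrs.\ Gerber's Lemma\\When One Summand Is a Fermionic Gaussian Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mrs.\ Gerber's Lemma gives the least conditional entropy of a sum of two independent bits with classical side information. Hirche and Reeb conjectured its optimal form under quantum side information, in which the extremal pair switches from two binary symmetric channels to two pure-state channels. We prove their conjecture, for all values of the two entropies, when one bit has arbitrary finite-dimensional quantum side information and the other is a mixture of fermionic Gaussian sources. This class contains all symmetric qubit channels, all pairs of pure states with any prior, and all classical sources. The case of two arbitrary sources remains open.

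The proof has three parts: (1) an exact formula for combining two Gaussian sources; (2) a Gaussian extremality theorem, which says that against a Gaussian mixture no source of any dimension does better than the Gaussian sources of the same entropy; (3) a scalar exchange inequality, which yields both branches of the conjecture and the transition between them.

We give two applications: an $n$-copy Mrs.\ Gerber's Lemma for i.i.d.\ noise from the same class, and the solution of the information bottleneck problem for a uniform bit observed through a symmetric qubit channel, where a one-qubit bottleneck is optimal.
\end{abstract}

\section{Introduction}

Adding two independent bits produces a bit that is harder to guess than either of them. Bounds on information combining say by how much, and they underlie the analysis of belief propagation and Polar codes~\cite{LHHH05,SSZ05,HR18}. For classical side information with $H_i=H(X_i|Y_i)$, the optimal lower bound is Mrs.\ Gerber's Lemma~\cite{WZ73},
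\begin{equation}
H(X_1+X_2|Y_1Y_2)\ \geq\ g_c(H_1,H_2):=h_2\big(h_2^{-1}(H_1)\ast h_2^{-1}(H_2)\big).
\end{equation}
Here $h_2$ is the binary entropy, $h_2^{-1}$ takes values in $[0,1/2]$, and $a\ast b=a(1-b)+(1-a)b$. The proof fixes the values of $Y_1,Y_2$ and averages over them, which cannot be done with quantum systems $B_1,B_2$.

Hirche and Reeb~\cite{HR18} showed that the inequality itself fails for quantum side information. They proved a bound that is not tight, and conjectured that the optimal one is
\begin{equation}\label{eq:conj}
H(X_1+X_2|B_1B_2)\ \geq\ F(H_1,H_2):=
\begin{cases}
g_c(H_1,H_2), & H_1+H_2\leq\log2,\\
H_1+H_2-\log2+g_c(\log2-H_1,\log2-H_2), & H_1+H_2\geq\log2,
\end{cases}
\end{equation}
where $H_i=H(X_i|B_i)$. Binary symmetric channels (BSCs) attain the first branch and pure-state channels attain the second.

They also observed that (\ref{eq:conj}) holds for two classical sources and, by channel duality~\cite{R18}, for two duals of classical sources. Frenkel's integral formula~\cite{F23} allows one of the two sources in these cases to be arbitrary, because it replaces a pair of quantum states by a classical pair with the same Holevo information under all classical preprocessing. All these cases reduce to the classical lemma. Exact combining formulas are also known for particular conditional R\'enyi entropies~\cite{H20,HGT23}. To our knowledge, (\ref{eq:conj}) has remained unproved even for two copies of a general symmetric qubit channel.

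In this work we prove (\ref{eq:conj}) when one source is arbitrary and the other is a mixture of \emph{fermionic Gaussian sources} (Theorem~\ref{thm:main}). The symmetric qubit channels are the Gaussian sources with one mode, so both conjectured extremizers belong to this family. A Gaussian source is described by a scalar function $m$ on $(0,1)$, and two of them combine according to
\begin{equation}\label{eq:introformula}
H(X_1+X_2|B_1B_2)=\log2+\int_0^1\log\big(1-x^2m_1(x)m_2(x)\big)\frac{dx}{2x^2}.
\end{equation}
We show that, against a Gaussian mixture, the minimization over all sources of a given entropy can be restricted to Gaussian ones (Theorem~\ref{thm:gauss}). This turns a problem about matrices of unbounded size into one about scalar functions, which we then solve. We do not prove (\ref{eq:conj}) when neither source is a Gaussian mixture.

\subsection{Entropy power inequalities and Gaussian optimizers}

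Hirche and Reeb presented their problem as a binary relative of the entropy power inequality. Our proof uses the methods of that subject. Stam~\cite{S59} proved the entropy power inequality by gradually adding Gaussian noise and applying data processing to the Fisher information. The method was carried over to bosonic systems in~\cite{KS14}, and to quantum conditioning in~\cite{DT18}. Section~\ref{sec:gauss} follows this scheme with anticommuting variables, and with a family of Fisher informations indexed by the parameter $x$ in (\ref{eq:introformula}). These belong to the monotone metrics of~\cite{LR99}, and one of them encodes the distributions of Nussbaum and Szko{\l}a~\cite{NS09}.

Binary-input channels on fermionic Fock space have been used before. Salmon~\cite{S26a,S26b} combines them with a criterion of Alrabiah and Guruswami~\cite{AG26} to bound the rate of binary codes. The quantum Mrs.\ Gerber's lemma of Beigi and Mehrabi~\cite{BM26} is a different statement from (\ref{eq:conj}), concerning the unconditional entropy of noisy $n$-qubit states.

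\section{Preliminaries}

All Hilbert spaces are finite-dimensional, logarithms are natural, and $S(A)=-\tr A\log A$ for any $A\geq0$. The Pauli matrices are $\PX,\PZ$.

\subsection{Sources}

Let $\rho^{XB}=|0\rangle\langle0|\otimes\rho_0+|1\rangle\langle1|\otimes\rho_1$, where $\rho_0,\rho_1$ include the prior probabilities. We call the pair
\[
W=(\sigma,\Delta),\qquad \sigma=\rho_0+\rho_1,\quad\Delta=\rho_0-\rho_1,
\]
a \emph{source}. Restricting to the support of $\sigma$, we write $\Delta=\sigma^{1/2}T\sigma^{1/2}$ with $\|T\|\leq1$. We put
\begin{equation}
I(W):=\log2-H(X|B)=S(\sigma)-\tfrac12S(\sigma+\Delta)-\tfrac12S(\sigma-\Delta).
\end{equation}
The sum of two independent bits, with both side information systems kept, is the source
\[
W_1\boxast W_2=(\sigma_1\otimes\sigma_2,\ \Delta_1\otimes\Delta_2).
\]
A \emph{mixture} is a direct sum $\bigoplus_jw_jW_j$ with probabilities $w_j$, so the label $j$ is part of the side information. The quantity $I$ is affine under mixtures, and $\boxast$ distributes over them. By the Alicki--Fannes inequality~\cite{AF04}, $|I(\sigma,\Delta)-I(\sigma,\Delta')|$ tends to $0$ with $\|\Delta-\Delta'\|_1$, uniformly in the sources and their dimension.

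A \emph{parity} of $W$ is a Hermitian unitary $\Pi$ that commutes with $\sigma$ and anticommutes with $\Delta$. If there is one, then $I(W)=S(\sigma)-S(\sigma+\Delta)$. Along a smooth family with fixed $\sigma$, fixed parity and $\|T\|<1$, we therefore have
\begin{equation}\label{eq:deriv}
\dot I=\tr\big[\dot\Delta\log(\sigma+\Delta)\big].
\end{equation}
The \emph{noiseless source} is $E=(\one/2,\PX/2)$. The source $W\boxast E$ has the parity $\one\otimes\PZ$, and it is the equal mixture of $(\sigma,\Delta)$ and $(\sigma,-\Delta)$. Replacing $W$ by $W\boxast E$ thus changes neither $I(W)$ nor any $I(W\boxast V)$.

\subsection{A family of Fisher informations}

Given $\omega_+,\omega_->0$ and $x\in(-1,1)$, define
\[
\cJ_x(K)=\tfrac{1+x}2\,\omega_+K+\tfrac{1-x}2\,K\omega_-,\qquad\langle Y,Y'\rangle_x=\tr\big[Y^\dagger\cJ_x^{-1}(Y')\big].
\]
If $\omega_+=\sum_i\alpha_i|e_i\rangle\langle e_i|$, $\omega_-=\sum_j\beta_j|f_j\rangle\langle f_j|$ and $Y_{ij}=\langle e_i|Y|f_j\rangle$, then
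\begin{equation}\label{eq:norm}
\|Y\|_x^2=\sum_{i,j}\frac{2|Y_{ij}|^2}{(1+x)\alpha_i+(1-x)\beta_j}=\max_K\Big\{2\,\mathrm{Re}\tr K^\dagger Y-\tr K^\dagger\cJ_x(K)\Big\}.
\end{equation}
This norm does not increase when a quantum channel $\Phi$ is applied to $Y$, $\omega_+$ and $\omega_-$ (cf.~\cite{LR99}). To see this, insert $\Phi^\dagger(K)$ into the maximum and use the Schwarz inequality for $\Phi^\dagger$.

\section{Information combining for fermionic Gaussian sources}

On $n$ qubits let $c_k=\PZ^{\otimes(k-1)}\otimes|0\rangle\langle1|\otimes\one^{\otimes(n-k)}$. These operators satisfy $\{c_k,c_l\}=0$ and $\{c_k,c_l^\dagger\}=\delta_{kl}$.

\begin{defn}
A \emph{Gaussian source} with $n$ modes is a source $G=(\sigma_G,\Delta_G)$ with
\[
\sigma_G=\bigotimes_{k=1}^n\frac{\one+\nu_k\PZ}2,\qquad T_G=\sum_{k=1}^nt_k(c_k+c_k^\dagger),
\]
where $|\nu_k|<1$, $t_k\in\mathbb R$ and $\sum_kt_k^2\leq1$. Its \emph{profile} is
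\[
m_G(x)=\sum_kt_k^2\,\frac{1-\nu_k^2}{1-x^2\nu_k^2}\in[0,1],\qquad0<x<1.
\]
A source $V$ is a \emph{Gaussian mixture} if $V$ or $V\boxast E$ is unitarily equivalent to $\bigoplus_jw_jG_j$ with Gaussian $G_j$.
\end{defn}

We have $T_G^2=\sum_kt_k^2\,\one$, and $\PZ^{\otimes n}$ is a parity of $G$. For a Gaussian mixture, $I(W\boxast V)=\sum_jw_jI(W\boxast G_j)$ for every $W$.

A one-mode source is a uniform bit encoded in two qubit states with Bloch vectors $(\pm t\sqrt{1-\nu^2},0,\nu)$. We call it a \emph{symmetric qubit channel}. Any two distinct qubit states of equal purity have this form in a suitable basis. For $\nu=0$ we get the BSCs, whose profiles are the constants, and in particular $m_E=1$. For $t=1$ we get the pure-state channels.

\begin{prop}[Examples]\label{prop:examples}
Suppose that $\rho_0,\rho_1$ are simultaneously block diagonal, and that each block is either one-dimensional, or two-dimensional with $\det\rho_0=\det\rho_1$ on the block. Then the source is a Gaussian mixture.
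\end{prop}
\begin{proof}
It suffices to treat one block $V$, with $\sigma$ invertible and normalized. In dimension one, $V\boxast E$ is a BSC. In dimension two, $\det(\one+T)=\det(\one-T)$ gives $\tr T=0$, so in a suitable basis $\sigma=(\one+\nu\PZ)/2$ and $T=t_1\PX+t_2\PZ$. Conjugation by $\one\otimes|+\rangle\langle+|+\PZ\otimes|-\rangle\langle-|$ fixes $\sigma\otimes\one/2$ and maps $T\otimes\PX$ to $t_1\PX\otimes\one+t_2\PZ\otimes\PX$. Hence $V\boxast E$ is Gaussian with two modes.
\end{proof}

This covers all classical sources and all pairs of pure states with any prior. By the canonical form of two projections~\cite{H69}, it also covers all sources, in any dimension, for which $\rho_0$ and $\rho_1$ are multiples of projections.

\subsection{Two identities}

The first identity is a Gaussian integration by parts.

\begin{lem}[Integration by parts]\label{lem:stein}
Let $G$ be Gaussian, and let $\Sigma,\Gamma$ be Hermitian operators on another system such that $\omega_\pm=\Sigma\otimes\sigma_G\pm\Gamma\otimes\Delta_G>0$. Then
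\[
\tr\big[(\Gamma\otimes\Delta_G)\log\omega_+\big]=\int_0^1m_G(x)\,\|\Gamma\otimes\sigma_G\|_x^2\,dx.
\]
\end{lem}
\begin{proof}
Put $Y=\Gamma\otimes\sigma_G$. Fix a mode and drop its index. With $p=(1+\nu)/2$ and $q=(1-\nu)/2$ we have $\sigma_G^{1/2}c=\sqrt{p/q}\,c\,\sigma_G^{1/2}$ and $\{T_G,c\}=t$. Therefore
\begin{equation}\label{eq:intertwine}
q\,\omega_+c-p\,c\,\omega_-=\Gamma\otimes(q\Delta_Gc+pc\Delta_G)=t\sqrt{pq}\;Y.
\end{equation}
Let $D=\Gamma\otimes\sigma_G^{1/2}c\,\sigma_G^{1/2}=\sqrt{p/q}\,cY=\sqrt{q/p}\,Yc$. Conjugation by the parity of $G$ exchanges $\omega_\pm$ and changes the sign of $D$. Thus $\tr D=0$ and $\tr D\log\omega_-=-\tr D\log\omega_+$, which gives
\begin{align*}
\tr D\log\omega_+&=q\tr D\log(q\omega_+)-p\tr D\log(p\omega_-)\\
&=\sqrt{pq}\,\tr Y\big[\log(q\omega_+)\,c-c\,\log(p\omega_-)\big]\\
&=t\,pq\sum_{i,j}|Y_{ij}|^2\,\frac{\log(q\alpha_i)-\log(p\beta_j)}{q\alpha_i-p\beta_j}.
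\end{align*}
The last step uses the matrix elements of (\ref{eq:intertwine}), and the quotient is extended by continuity. Next we use
\[
\frac{\log(q\alpha)-\log(p\beta)}{q\alpha-p\beta}=\int_0^\infty\frac{dr}{(r\alpha+\beta)(rp+q)}=\int_{-1}^1\frac{2}{(1+x)\alpha+(1-x)\beta}\,\frac{dx}{1+x\nu}.
\]
Taking adjoints and conjugating by the parity shows that $\|Y\|_x=\|Y\|_{-x}$. Hence
\[
\tr D\log\omega_+=2t\,pq\int_0^1\frac{\|Y\|_x^2}{1-x^2\nu^2}\,dx.
\]
The claim follows from $\Gamma\otimes\Delta_G=\sum_kt_k(D_k+D_k^\dagger)$ and $4pq=1-\nu^2$.
\end{proof}

For the second identity we need a class of scalar functions. To a probability measure $\mu$ on $[0,1]$ we associate $m:(0,1)\to[0,1]$ through
\begin{equation}\label{eq:class}
\frac1{1-x^2m(x)}=\int\frac{d\mu(\nu)}{1-x^2\nu^2}.
\end{equation}
Let $\cM$ be the set of these functions, and let $\cM_0$ be the subset where $\mu$ is finitely supported in $[0,1)$. Weak convergence of $\mu$ implies pointwise convergence of $m$. So $\cM$ is sequentially compact for pointwise convergence, and each of its elements is a limit of elements of $\cM_0$.

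\begin{lem}[Effective profile]\label{lem:gram}
Let $W=(\sigma,\Delta)$ be any source and $G$ a Gaussian source, with $\omega_\pm=\sigma\otimes\sigma_G\pm\Delta\otimes\Delta_G>0$. Put
\[
u=\Delta\otimes\sigma_G,\qquad v=\sigma\otimes\Delta_G,\qquad m_{W|G}(x)=\min_{\kappa\in\mathbb R}\|u+\kappa v\|_x^2 .
\]
Then
\begin{equation}\label{eq:gram}
\|u\|_x^2=\frac{m_{W|G}}{1-x^2m_G\,m_{W|G}},\qquad\|v\|_x^2=\frac{m_G}{1-x^2m_G\,m_{W|G}}.
\end{equation}
If $\|T\|<1$, then $\hat m_W:=m_{W|E}$ belongs to $\cM_0$, and
\begin{equation}\label{eq:dpi}
m_{W|G}\leq\hat m_W,\qquad1-x^2\hat m_W\geq1-\|T\|.
\end{equation}
\end{lem}
\begin{proof}
Let $s=(1+x)/2$ and
\[
K=\sum_kt_k\sqrt{1-\nu_k^2}\,\Big(\frac{c_k}{1+x\nu_k}+\frac{c_k^\dagger}{1-x\nu_k}\Big).
\]
The commutation rule for $\sigma_G^{1/2}$ and $c_k$ gives $s\sigma_GK+(1-s)K\sigma_G=\Delta_G$. The anticommutation relations give $K^2=m_G\one$. It follows that $\tr\Delta_GK=m_G$ and
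\[
s\Delta_GK-(1-s)K\Delta_G=s^2\sigma_GK^2-(1-s)^2K^2\sigma_G=x\,m_G\,\sigma_G .
\]
Thus $\cJ_x(\one\otimes K)=v+xm_Gu$. Since $\tr\sigma_GK=0$, we obtain
\[
\langle u,v+xm_Gu\rangle_x=0,\qquad\langle v,v+xm_Gu\rangle_x=m_G,
\]
that is,
\begin{equation}\label{eq:relations}
\langle u,v\rangle_x=-xm_G\|u\|_x^2,\qquad\|v\|_x^2=m_G+x^2m_G^2\|u\|_x^2.
\end{equation}
Minimizing over $\kappa$ gives $m_{W|G}=\|u\|_x^2/(1+x^2m_G\|u\|_x^2)$, and (\ref{eq:gram}) follows.

The channel that measures $\PX$ and prepares $\sigma_G\pm\Delta_G$ maps the operators $u,v,\omega_\pm$ for $E$ to those for $G$. Data processing therefore gives $m_{W|G}\leq\hat m_W$.

Finally take $G=E$. Let $\alpha_i,e_i$ and $\beta_j,f_j$ now denote the eigenvalues and eigenvectors of $\sigma+\Delta$ and $\sigma-\Delta$. Then $\langle e_i|\sigma|f_j\rangle=\frac12(\alpha_i+\beta_j)\langle e_i|f_j\rangle$. Summing (\ref{eq:norm}) over the two eigenspaces of $\PX$ yields
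\[
\frac1{1-x^2\hat m_W}=\|v\|_x^2=\sum_{i,j}\frac{\alpha_i+\beta_j}2\,\frac{|\langle e_i|f_j\rangle|^2}{1-x^2\nu_{ij}^2},\qquad\nu_{ij}=\frac{|\alpha_i-\beta_j|}{\alpha_i+\beta_j}<1 .
\]
The weights add up to $\tr\sigma=1$, so $\hat m_W\in\cM_0$. With $\sigma\otimes\one/2$ in place of both $\omega_\pm$, the norm of $v$ would be $1$. Since $\omega_\pm\geq(1-\|T\|)\,\sigma\otimes\one/2$, the variational formula in (\ref{eq:norm}) gives $\|v\|_x^2\leq1/(1-\|T\|)$.
\end{proof}

\subsection{The exact combining formula}

For functions on $(0,1)$ we write
\[
\av{f}=\int_0^1f(x)\,\frac{dx}{2x^2},\qquad\cI(m)=\av{-\log(1-x^2m)}.
\]
One has $\cI(1)=\log2$. By dominated convergence, $\cI$ is continuous under pointwise limits of functions with values in $[0,1]$.

\begin{thm}[Combining two Gaussian sources]\label{thm:formula}
If $G_1,G_2$ are Gaussian with profiles $m_1,m_2$, then $I(G_1\boxast G_2)=\cI(m_1m_2)$. In particular $I(G)=\cI(m_G)$.
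\end{thm}
\begin{proof}
Scale $\Delta_{G_1}$ by $\delta\in(0,1)$, which gives a Gaussian source $G_1^\delta$ with profile $m=\delta^2m_1$. Applying (\ref{eq:relations}) to each of the two factors,
\[
\|v\|_x^2=m_2+x^2m_2^2\|u\|_x^2,\qquad\|u\|_x^2=m+x^2m^2\|v\|_x^2 .
\]
Solving these equations gives
\begin{equation}\label{eq:twogauss}
\|u\|_x^2=\frac{m}{1-x^2mm_2}.
\end{equation}
By (\ref{eq:deriv}) and Lemma~\ref{lem:stein},
\[
\frac d{d\delta}I(G_1^\delta\boxast G_2)=\frac1\delta\int_0^1m_2\|u\|_x^2\,dx=\int_0^1\frac{\delta\,m_1m_2}{1-x^2\delta^2m_1m_2}\,dx .
\]
Integration over $\delta$ proves the formula. The last statement is the case $G_2=E$.
\end{proof}

\begin{lem}[Profiles]\label{lem:profiles}
Every Gaussian profile lies in $\cM$, and every element of $\cM_0$ is a Gaussian profile.
\end{lem}
\begin{proof}
Comparing (\ref{eq:twogauss}) with (\ref{eq:gram}) shows that $\delta^2m_G=\hat m_{G^\delta}\in\cM_0$ for $\delta<1$. Letting $\delta\to1$ gives $m_G\in\cM$.

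Conversely, let $m\in\cM_0$. Choose a real symmetric matrix $M$ with $\|M\|<1$ and a unit vector $e$ whose spectral measure is $\mu$, symmetrized under $\nu\mapsto-\nu$. In a suitable orthonormal basis starting with $e$, we have $M=\left(\begin{smallmatrix}0&b^T\\b&N\end{smallmatrix}\right)$ with $N=\mathrm{diag}(\nu_k)$ and $|\nu_k|<1$. The Schur complement formula gives
\[
\int\frac{d\mu(\nu)}{1-x^2\nu^2}=\langle e|(\one-xM)^{-1}|e\rangle=\Big(1-x^2\sum_k\frac{b_k^2}{1-x\nu_k}\Big)^{-1}.
\]
The left side is even in $x$, so $m(x)=\sum_kb_k^2/(1-x^2\nu_k^2)$. Put $t_k^2=b_k^2/(1-\nu_k^2)$. Then $\sum_kt_k^2=\lim_{x\to1}m(x)\leq1$.
\end{proof}

\section{Gaussian extremality}\label{sec:gauss}

We now connect an arbitrary source to a Gaussian one. Let $W=(\sigma,\Delta)$ have a parity $\Pi$, let $\|T\|<1$, and let $G$ be Gaussian. For $\phi\in[0,\pi/2]$ define
\[
W_\phi=(\sigma\otimes\sigma_G,\ \Delta_\phi),\qquad\Delta_\phi=\cos\phi\;\Delta\otimes\sigma_G+\sin\phi\;\Pi\sigma\otimes\Delta_G .
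\]
This is a fermionic beamsplitter. The two terms of $T_\phi=\cos\phi\,T\otimes\one+\sin\phi\,\Pi\otimes T_G$ anticommute, so
\begin{equation}\label{eq:Tphi}
\|T_\phi\|^2\leq\|T\|^2\cos^2\phi+\sin^2\phi .
\end{equation}
Hence $W_\phi$ is a source, with parity $\Pi\otimes\PZ^{\otimes n}$. Up to unitaries, $W_0$ is a mixture of copies of $W$, and $W_{\pi/2}$ is a mixture of copies of $G$.

\begin{lem}[De Bruijn identity]\label{lem:debruijn}
For every Gaussian source $G'$ and $0<\phi<\pi/2$,
\[
\frac d{d\phi}I(W_\phi\boxast G')=\tan\phi\int_0^1\frac{m_{G'}\,(m_G-m_{W_\phi|G'})}{1-x^2m_{G'}\,m_{W_\phi|G'}}\,dx .
\]
\end{lem}
\begin{proof}
Let $u,v,\omega_\pm$ be as in Lemma~\ref{lem:gram} for the pair $W_\phi,G'$. We have $\dot\Delta_\phi=-\tan\phi\,\Delta_\phi+(\cos\phi)^{-1}\Pi\sigma\otimes\Delta_G$, and we evaluate the two resulting terms of (\ref{eq:deriv}). Lemma~\ref{lem:stein} for $G'$ gives
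\[
\tr\big[(\Delta_\phi\otimes\Delta_{G'})\log\omega_+\big]=\int_0^1m_{G'}\|u\|_x^2\,dx .
\]
Now apply Lemma~\ref{lem:stein} to the factor $G$, with $\Gamma=\sin\phi\,\Pi\sigma\otimes\Delta_{G'}$. The two operators defining the norm are then $\omega_+$ and $\Pi\omega_-\Pi$, and $\Gamma\otimes\sigma_G=\sin\phi\;v\Pi$. By (\ref{eq:norm}), the norm of $v\Pi$ for this pair equals the norm of $v$ for the pair $\omega_\pm$. Hence
\[
\tr\big[(\Pi\sigma\otimes\Delta_G\otimes\Delta_{G'})\log\omega_+\big]=\sin\phi\int_0^1m_G\|v\|_x^2\,dx .
\]
The derivative is therefore $\tan\phi\int_0^1(m_G\|v\|_x^2-m_{G'}\|u\|_x^2)\,dx$, and (\ref{eq:gram}) completes the proof.
\end{proof}

Fix a Gaussian mixture $V$ with weights $w_j$ and components $G_j$ of profiles $m_j$. For $m\in\cM$ put
\[
\cF_V(m)=\sum_jw_j\,\cI(m\,m_j),\qquad\Lambda_m(x)=\sum_jw_j\,\frac{m_j(1-x^2m)}{1-x^2m_jm}\in[0,1].
\]
The function $\Lambda_m$ is the derivative of $-\sum_jw_j\log(1-x^2m_jm)$ with respect to $y=-\log(1-x^2m)$. At each $x$ it is nonincreasing in the value $m(x)$.

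Let $m^*\in\cM$ and $m\in\cM_0$ come from the measures $\mu^*$ and $\mu$. Let $m_\varepsilon$ and $y_\varepsilon$ correspond to $(1-\varepsilon)\mu^*+\varepsilon\mu$. By (\ref{eq:class}), $e^{y_\varepsilon}$ is affine in $\varepsilon$. So $\partial_\varepsilon y_\varepsilon$ equals $x^2(m-m^*)/(1-x^2m)$ at $\varepsilon=0$, and is at most twice as large in modulus for $\varepsilon\leq1/2$. Since $1/(1-x^2m)$ is bounded, we may differentiate under the integral:
\begin{equation}\label{eq:variation}
\frac d{d\varepsilon}\Big|_{\varepsilon=0}\big[\cF_V(m_\varepsilon)-\lambda\,\cI(m_\varepsilon)\big]=\frac12\int_0^1(\Lambda_{m^*}-\lambda)\,\frac{m-m^*}{1-x^2m}\,dx .
\end{equation}
The next result shows that first-order optimality among profiles implies global optimality among all sources.

\begin{prop}[Optimality criterion]\label{prop:criterion}
Let $m^*\in\cM$ and $\lambda\in\mathbb R$ be such that (\ref{eq:variation}) is nonpositive for all $m\in\cM_0$. Then every source $W$ satisfies
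\[
I(W\boxast V)-\lambda I(W)\ \leq\ \cF_V(m^*)-\lambda\,\cI(m^*).
\]
\end{prop}
\begin{proof}
Write $\Theta(W)=I(W\boxast V)-\lambda I(W)$. By passing to $W\boxast E$ and using continuity, we may assume that $W$ has a parity and $\|T\|<1$.

First let $G$ be any Gaussian source, and put $\hat m=\hat m_{W_\phi}$. The function $a\mapsto(m_G-a)/(1-x^2m_ja)$ is decreasing on $[0,1]$. By Lemma~\ref{lem:debruijn} and (\ref{eq:dpi}),
\[
\frac d{d\phi}I(W_\phi\boxast V)\geq\tan\phi\int_0^1\Lambda_{\hat m}\,\frac{m_G-\hat m}{1-x^2\hat m}\,dx\geq\tan\phi\int_0^1\Lambda_{m_G}\,\frac{m_G-\hat m}{1-x^2\hat m}\,dx .
\]
The second step uses $(\Lambda_{\hat m}-\Lambda_{m_G})(m_G-\hat m)\geq0$. Lemma~\ref{lem:debruijn} with $G'=E$ gives the derivative of $I(W_\phi)$ exactly. Together,
\begin{equation}\label{eq:flow}
\frac d{d\phi}\Theta(W_\phi)\ \geq\ \tan\phi\int_0^1(\Lambda_{m_G}-\lambda)\,\frac{m_G-\hat m}{1-x^2\hat m}\,dx .
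\end{equation}
Since $\hat m\in\cM_0$, the hypothesis says that the right side is nonnegative when $m_G$ is replaced by $m^*$.

By Lemma~\ref{lem:profiles} we can let $G$ run through a sequence with $m_G\to m^*$ pointwise. Fix $\phi_0<\pi/2$. By (\ref{eq:dpi}) and (\ref{eq:Tphi}), $\tan\phi/(1-x^2\hat m)$ is bounded for $\phi\leq\phi_0$ by a constant $C$ that does not depend on $G$. Replacing $m_G$ by $m^*$ thus changes the right side of (\ref{eq:flow}) by at most
\[
C\int_0^1\Big(|\Lambda_{m_G}-\Lambda_{m^*}|+(1+|\lambda|)\,|m_G-m^*|\Big)dx,
\]
which tends to $0$ by bounded convergence. Hence $\Theta(W)\leq\Theta(W_{\phi_0})+o(1)$ along the sequence.

Finally, $\|\Delta_{\phi_0}-\Delta_{\pi/2}\|_1\leq\cos\phi_0+1-\sin\phi_0$. So $|\Theta(W_{\phi_0})-\Theta(G)|\to0$ as $\phi_0\to\pi/2$, uniformly in $G$. By Theorem~\ref{thm:formula}, $\Theta(G)\to\cF_V(m^*)-\lambda\cI(m^*)$ along the sequence. We take this limit first and then let $\phi_0\to\pi/2$.
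\end{proof}

\begin{thm}[Gaussian extremality]\label{thm:gauss}
Let $V$ be a Gaussian mixture and $R\in[0,\log2]$. Then
\begin{equation}\label{eq:gauss}
\sup\{I(W\boxast V):I(W)=R\}=\max\{\cF_V(m):m\in\cM,\ \cI(m)=R\},
\end{equation}
where $W$ ranges over all sources of all finite dimensions. The supremum does not change if $W$ is required to be Gaussian.
\end{thm}
\begin{proof}
Let $I(W)=R$. For $N>0$ let $m^*$ maximize $\cF_V(m)-N(\cI(m)-R)^2$ over $\cM$. Then Proposition~\ref{prop:criterion} applies with $\lambda=2N(\cI(m^*)-R)$, and gives
\[
I(W\boxast V)\leq\cF_V(m^*)-2N(\cI(m^*)-R)^2\leq\cF_V(m^*).
\]
Some constant profile has $\cI=R$, so $N(\cI(m^*)-R)^2\leq\log2$. Letting $N\to\infty$ along a sequence for which $m^*$ converges proves ``$\leq$'' in (\ref{eq:gauss}).

For the converse, let $\mu$ be the measure of a maximizer $m$. If $R\in\{0,\log2\}$, then $m$ is constant and is the profile of a BSC. Otherwise $(1-\varepsilon)\mu+\varepsilon\delta_0$ has $\cI<R$, and $(1-\varepsilon)\mu+\varepsilon\delta_1$ has $\cI>R$. Approximate both by finitely supported measures on $[0,1)$, and take a convex combination with $\cI=R$. As $\varepsilon\to0$ this produces elements of $\cM_0$ with $\cI=R$ that converge to $m$. Lemma~\ref{lem:profiles} and Theorem~\ref{thm:formula} finish the proof.
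\end{proof}

\section{A scalar exchange inequality}

It remains to bound $\cI(m_1m_2)$ in terms of $\cI(m_1)$ and $\cI(m_2)$. Put
\[
\tau=-\log(1-x^2),\qquad g[y]=\frac{e^y-1}{e^\tau-1}.
\]
We call a continuously differentiable function $y$ on $(0,1)$ \emph{admissible} if $0\leq y\leq\tau$ and both $g[y]$ and $g[\tau-y]$ are nonincreasing in $x$. Differentiation shows that the two monotonicity conditions are equivalent to
\[
g[y]\ \leq\ \frac{dy}{d\tau}\ \leq\ 1-g[\tau-y].
\]
The left side is nonnegative and convex in $y$, and the right side is concave. So admissible functions are nondecreasing and form a convex set, which is invariant under $y\mapsto\tau-y$.

If $m\in\cM$, then $y=-\log(1-x^2m)$ is admissible. Indeed,
\[
g[y]=\int\frac{(1-x^2)\nu^2}{1-x^2\nu^2}\,d\mu(\nu),\qquad g[\tau-y]=1-m,
\]
and $m$ is nondecreasing because it is a limit of Gaussian profiles.

For $0\leq z\leq\tau$ and real $y$ define
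\[
L(z,y)=\log\frac{e^\tau+e^{z+y}-e^z-e^y}{e^\tau-1}=\log\big(1-g[z]+g[z]\,e^y\big).
\]
This expression is symmetric in $z,y$. It is convex and $1$-Lipschitz in $y$ and vanishes at $y=0$, so all integrals below converge. Direct substitution gives
\begin{align}
L(\tau-z,\tau-y)&=L(z,y)+\tau-z-y,\label{eq:Ldual}\\
-\log(1-x^2m_1m_2)&=y_2-L(\tau-y_1,y_2),\qquad\text{where } y_i=-\log(1-x^2m_i).\label{eq:Lcomb}
\end{align}

\begin{lem}[Exchange]\label{lem:exchange}
Let $z,y$ be admissible. Let $P$ be a function with $g[P]=p$ for a constant $p\in[0,1]$, and suppose $\av P\leq\min\{\av z,\av y\}$. Then
\[
\av{L(z,y)}\ \geq\ \av{L(P,z+y-P)}.
\]
\end{lem}
\begin{proof}
The sets $\{z>P\}=\{g[z]>p\}$ and $\{y>P\}=\{g[y]>p\}$ are initial intervals of $(0,1)$. By symmetry we may assume that the first is contained in the second. We have
\[
e^{L(z,y)}-e^{L(P,z+y-P)}=(e^{z-P}-1)(g[y]-p).
\]
The inequality $\log r\geq1-1/r$ therefore gives
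\[
L(z,y)-L(P,z+y-P)\ \geq\ (e^{z-P}-1)\,k,\qquad k=\frac{g[y]-p}{1+(e^z-1)g[y]}\leq1 .
\]
On $\{y>P\}$ we can write $k=(1-p/g[y])/(1/g[y]+e^z-1)$, which is positive and nonincreasing. Elsewhere $k\leq0$. Hence there is a constant $\kappa\geq0$ with $k\geq\kappa$ on $\{z>P\}$ and $k\leq\kappa$ on its complement. At every $x$ it follows that
\[
(e^{z-P}-1)\,k\ \geq\ \kappa\,(e^{z-P}-1)\ \geq\ \kappa\,(z-P),
\]
and the right side has a nonnegative integral.
\end{proof}

\begin{prop}[Optimal scalar bound]\label{prop:scalar}
Let $z,y$ be admissible with $a=\av z\leq b=\av y$. Then
\[
\av{L(z,y)}\ \geq\ g_c(a,\log2-b)-(\log2-b).
\]
\end{prop}
\begin{proof}
Let $1-p$ and $1-q$ be the constant profiles of the BSCs with conditional entropies $a$ and $\log2-b$. Define $P$ and $Q$ by
\[
\tau-P=-\log\big(1-x^2(1-p)\big),\qquad Q=-\log\big(1-x^2(1-q)\big).
\]
Then $g[P]=p$, $g[\tau-Q]=q$, $\av P=a$ and $\av Q=b$. By Theorem~\ref{thm:formula} and (\ref{eq:Lcomb}), the claimed bound equals $\av{L^*}$, where $L^*=L(P,Q)$. If $p=0$ it is $0$, and the claim holds because $L(z,y)\geq0$. So assume $p>0$.

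Put $D=z+y-P-Q$, so that $\av D=0$. We apply Lemma~\ref{lem:exchange} to $(z,y,P)$, and also to $(\tau-z,\tau-y,\tau-Q)$ together with (\ref{eq:Ldual}). This gives
\[
\av{L(z,y)}\geq\av{L(P,Q+D)},\qquad\av{L(z,y)}\geq\av{L(Q,P+D)}.
\]
Both integrands on the right are convex in $D$ and equal $L^*$ at $D=0$. Their derivatives there are
\[
p\,e^{Q-L^*}\qquad\text{and}\qquad1-(1-g[Q])\,e^{-L^*}=1-q\,e^{Q-L^*}.
\]
Bound each by its tangent, and average with the weights $q/(p+q)$ and $p/(p+q)$. The terms containing $e^{Q-L^*}$ cancel, which leaves
\[
\av{L(z,y)}\ \geq\ \av{L^*}+\frac p{p+q}\av D=\av{L^*}.\qedhere
\]
\end{proof}

\section{The optimal Mrs.\ Gerber's Lemma for a Gaussian mixture}

\begin{thm}[Mrs.\ Gerber's Lemma with one arbitrary source]\label{thm:main}
Let $\rho^{X_1B_1}$ and $\rho^{X_2B_2}$ be independent classical-quantum states with binary $X_i$ and finite-dimensional $B_i$, and let $H_i=H(X_i|B_i)$. If at least one of the two is a Gaussian mixture, then
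\[
H(X_1+X_2|B_1B_2)\ \geq\ F(H_1,H_2),
\]
with $F$ as in (\ref{eq:conj}). For every $(H_1,H_2)$, equality is attained by a pair of symmetric qubit channels.
\end{thm}
\begin{proof}
Call the sources $W$ and $V$. Since $F$ is symmetric, we may assume that $V$ is the Gaussian mixture. Theorem~\ref{thm:gauss} provides $m\in\cM$ with $\cI(m)=I(W)$ and $I(W\boxast V)\leq\cF_V(m)$. Put
\[
z=\tau+\log(1-x^2m),\qquad y_j=-\log(1-x^2m_j),\qquad y=\sum_jw_jy_j .
\]
The functions $z$ and $y$ are admissible, with $\av z=H_1$ and $\av y=\log2-H_2$. By (\ref{eq:Lcomb}) and the convexity of $L(z,\cdot)$,
\[
H(X_1+X_2|B_1B_2)\ \geq\ \log2-\cF_V(m)=H_2+\sum_jw_j\av{L(z,y_j)}\ \geq\ H_2+\av{L(z,y)}.
\]
If $H_1+H_2\leq\log2$, then $\av z\leq\av y$, and Proposition~\ref{prop:scalar} gives $\av{L(z,y)}\geq g_c(H_1,H_2)-H_2$. Otherwise we apply it with $z$ and $y$ interchanged, and get
\[
\av{L(z,y)}\geq g_c(\log2-H_2,\log2-H_1)-(\log2-H_1).
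\]
These are the two branches of $F$.

Two BSCs attain the first branch. A one-mode source with $t=1$ has $-\log(1-x^2m)=\tau+\log(1-x^2\nu^2)$. For two such sources, $(y,z)$ is therefore the pair $(P,Q)$ from the proof of Proposition~\ref{prop:scalar}, and the second branch is attained. An entropy equal to $\log2$ is realized by $t=0$, and then equality is immediate.
\end{proof}

\begin{remark}
The two branches are one inequality, read in the two possible orders of the arguments of the symmetric function $L$. The transition at $H_1+H_2=\log2$ is the point where $\av z=\av y$.
\end{remark}

Wyner and Ziv stated their lemma for strings of dependent bits, and a quantum version of this form is among the questions raised in~\cite{HR18}. Since one source in Theorem~\ref{thm:main} is unrestricted, we obtain it for Gaussian-mixture noise.

\begin{cor}[$n$-copy version]
Let $\rho^{X^nB}$ be any classical-quantum state with $X^n\in\{0,1\}^n$. Let $(Z_i,C_i)$, $i=1,\dots,n$, be independent copies of a Gaussian mixture, independent of $X^nB$. Then
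\[
\frac1nH(X^n+Z^n|BC^n)\ \geq\ F\Big(\frac1nH(X^n|B),\ H(Z|C)\Big).
\]
\end{cor}
\begin{proof}
Expand the left side by the chain rule. By strong subadditivity, the $i$-th term can only decrease if we condition on $X^{i-1}$ and $Z^{i-1}$ instead of their sum. Hence
\[
H(X^n+Z^n|BC^n)\geq\sum_iH(X_i+Z_i|X^{i-1}BC_i).
\]
Now apply Theorem~\ref{thm:main} to the uniform mixture over $i$ of the sources $X_i$ with side information $X^{i-1}B$. Its conditional entropy is $H(X^n|B)/n$.
\end{proof}

\section{Application to the quantum information bottleneck}

Let a uniform bit $X$ be sent through a symmetric qubit channel $V$ with output $B_2$. The information bottleneck problem with a quantum encoder~\cite{HY23} asks for the encoding $X\to B_1$ that maximizes $I(B_1:B_2)$ at a given value of $I(X:B_1)$. If $W$ denotes the encoder, these two quantities are $I(W\boxast V)$ and $I(W)$, because $V$ has a parity. We place no bound on the dimension of $B_1$.

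Let $\chi(r)=\log2-h_2((1-r)/2)$, so that $\chi'=\artanh$. For $0\leq\nu<r\leq1$, consider the symmetric qubit channel whose outputs have Bloch length $r$ and whose average has Bloch length $\nu$. Its profile $m_{\nu,r}$ satisfies
\begin{equation}\label{eq:interval}
m_{\nu,r}=\frac{r^2-\nu^2}{1-x^2\nu^2},\qquad-\log(1-x^2m_{\nu,r})=\int_\nu^r\frac{2x^2\eta}{1-x^2\eta^2}\,d\eta,\qquad\cI(m_{\nu,r})=\chi(r)-\chi(\nu).
\end{equation}

\begin{thm}[A qubit bottleneck is optimal]
Let $V$ be a symmetric qubit channel and $0<R<\log2$. Then
\[
\sup\{I(W\boxast V):I(W)=R\}=\max\big\{\cI(m_{\nu,r}\,m_V):\chi(r)-\chi(\nu)=R\big\}.
\]
In particular, the supremum over all finite dimensions is attained by a symmetric qubit channel.
\end{thm}
\begin{proof}
Write $m_V=b^2/(1-x^2\nu_V^2)$. The cases $b^2\in\{0,1\}$ are trivial, so let $0<b^2<1$ and $\gamma=\nu_V^2/(1-b^2)\in[0,1]$. For $\Lambda=\Lambda_{m_{\nu,r}}$ we compute
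\[
\frac1\Lambda-1=\frac{1-b^2}{b^2}\cdot\frac{(1-x^2\gamma)(1-x^2\nu^2)}{1-x^2r^2}.
\]
This is convex in $x^2$ if $\gamma\leq r^2$, and nonincreasing if $\gamma\geq r^2$. So $\Lambda$ is quasi-concave. For $\eta\in[0,1)$ define
\[
\bar\Lambda(\eta)=\int_0^1\frac{\Lambda(x)\,dx}{1-x^2\eta^2}\bigg/\int_0^1\frac{dx}{1-x^2\eta^2}.
\]
The Cauchy kernel $1/(1-x^2\eta^2)$ is totally positive. Integration against it does not increase the number of sign changes, and it preserves their order when the number is unchanged~\cite[Ch.~5]{K68}. Applying this to $\Lambda-\lambda$ for all constants $\lambda$ shows that $\bar\Lambda$ is quasi-concave, and nondecreasing if $\Lambda$ is. As $\bar\Lambda$ is analytic, it is either constant or has no interval of constancy.

We claim that $\nu,r,\lambda$ can be chosen with $\chi(r)-\chi(\nu)=R$ and
\begin{equation}\label{eq:level}
\bar\Lambda\geq\lambda\ \text{ on }(\nu,r),\qquad\bar\Lambda\leq\lambda\ \text{ outside }[\nu,r].
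\end{equation}
If $\gamma=1$, take $r=1$ and $\lambda=\bar\Lambda(\nu)$. Then $\Lambda$ is nondecreasing, and (\ref{eq:level}) follows.

If $\gamma<1$, maximize $\cF_V(m_{\nu,r})$ along the curve $\chi(r)-\chi(\nu)=R$. By (\ref{eq:interval}), its derivative with respect to $\chi(\nu)$ along the curve is $\bar\Lambda(r)-\bar\Lambda(\nu)$. On the curve, $\nu$ stays away from $1$ and $\Lambda\leq C(1-x^2r^2)$ for a constant $C$. As $r\to1$ we thus have $\bar\Lambda(r)\to0$, while $\bar\Lambda(\nu)$ stays away from $0$. So the maximizer has $r<1$. It satisfies either $\bar\Lambda(\nu)=\bar\Lambda(r)$, or $\nu=0$ and $\bar\Lambda(0)\geq\bar\Lambda(r)$. In both cases (\ref{eq:level}) holds with $\lambda=\bar\Lambda(r)$.

It remains to verify the criterion of Proposition~\ref{prop:criterion} for $m^*=m_{\nu,r}$. Its measure is supported on $\{0,r\}$, so the measures $(1-\varepsilon)\mu^*+\varepsilon\mu$ in (\ref{eq:variation}) are finitely supported. If their atoms are $r_1<\dots<r_n$, the right side of (\ref{eq:class}) equals $\prod_i(1-x^2\nu_i^2)/(1-x^2r_i^2)$ with interlacing $0=\nu_1\leq r_1<\nu_2<\dots<\nu_n<r_n$. With $A=\bigcup_i[\nu_i,r_i]$ we get, as in (\ref{eq:interval}),
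\[
\av{(\Lambda-\lambda)\,y_\varepsilon}=\int_A\big(\bar\Lambda(\eta)-\lambda\big)\artanh\eta\;d\eta .
\]
By (\ref{eq:level}) this is largest for $A=[\nu,r]$, that is, at $\varepsilon=0$. Its derivative at $\varepsilon=0$ is the expression (\ref{eq:variation}), which is therefore nonpositive.
\end{proof}

\begin{remark}
Suppose $0<\gamma<1$ and $R<\chi(\sqrt\gamma)$. At $\nu=0$ the function $\Lambda$ is then strictly increasing, so the maximizer has $\nu>0$ as well as $r<1$. For such a fixed $V$, the best symmetric qubit partner is neither a BSC nor a pure-state channel. These two families become extremal when $V$ is optimized as well.
\end{remark}

\section{Conclusion and open questions}

We have proved the lower bound conjectured by Hirche and Reeb whenever one of the two sources is a fermionic Gaussian mixture. For such sources, an integral over the parameter $x$ replaces the classical average over values of the side information, and a beamsplitter interpolation shows that Gaussian partners are extremal.

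The main open question is (\ref{eq:conj}) for two arbitrary sources. The simplest sources not covered by Proposition~\ref{prop:examples} are qubit sources with noncommuting $\rho_0,\rho_1$ of different determinants. Our argument needs Lemmas~\ref{lem:stein} and~\ref{lem:gram} for the components of the fixed source. In particular, we lack a sufficiently sharp upper bound on $\tr[(\Delta_1\otimes\Delta_2)\log(\sigma_1\otimes\sigma_2+\Delta_1\otimes\Delta_2)]$ when neither source is a Gaussian mixture. It would also be useful to know whether the maximum in Theorem~\ref{thm:gauss} is always attained with finitely many modes, and whether larger input alphabets admit a similar solvable family.

\end{document}
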